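# A Short Proof of the Almost Complete Convergence Rate of a Kernel Conditional Distribution Estimator for Mixing Functional Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the almost complete convergence rate stated by Belguerna et al. for the kernel estimator of a conditional distribution function with a functional covariate. The observations form an identically distributed, polynomially mixing field on a lattice, and satisfy small-ball, Hölder and bandwidth conditions. One recursion for the logistic function replaces both the coupling lemma and Bernstein's inequality. For the mixing weight $\min(m,m')$, we keep the original bandwidth condition. For the weight $(m+m'+1)^\zeta$, which the original proof does not treat, we need a stronger one, and a counterexample shows that the original condition is insufficient for large $\zeta$. A second counterexample shows that our range for the joint small-ball exponent, which replaces an empty range in the original statement, cannot be enlarged.

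**Keywords:** spatial data; conditional distribution function; strong mixing; kernel estimation; almost complete convergence

## 1. Introduction

Functional data analysis deals with observations that are curves, and its kernel methods measure the local supply of data by small-ball probabilities [2]. Convergence rates for the conditional distribution function were obtained in this setting by Ferraty, Laksaci and Vieu [3]. Curves recorded at neighboring sites are usually dependent, which calls for similar results on random fields.

Tran [4] introduced a block decomposition for kernel estimation on such fields, and Carbon and his coauthors [5,6] combined it with a coupling lemma. Laksaci and Maref [7] obtained almost complete rates for conditional quantiles of a stationary functional field. Their work is the closest predecessor of the theorem of Belguerna et al. [1] studied here.

The proof in [1] couples the block sums with independent copies, bounds the coupling error, and applies Bernstein's inequality to the copies. Rio's Fuk–Nagaev inequality [8, Theorem 6.2] also rests on coupling. Two other routes are known. Estimating the Laplace transform directly [9] produces a factor of the form $\exp(CM\alpha^{c/M})$ for $M$ blocks with mixing coefficient $\alpha$, which is too large at polynomial mixing rates. Martingale approximation [10] requires a Rosenthal-type inequality.

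We instead run Chernoff's argument with the logistic function in place of the exponential. This function dominates its first two derivatives, which is all that the argument needs. It is also bounded, so each block costs only a constant times its mixing coefficient. The resulting inequality takes a few lines to prove. In addition, one estimate treats the numerator and denominator of the estimator together, and no lower bound on the denominator is needed.

Expanding a smooth test function one summand at a time is Lindeberg's idea [11]; see [12] for its use in deviation inequalities under dependence. We take the blocks from [4], the splitting of covariances from Masry [13], and the grid from the classical Glivenko–Cantelli argument. Our contribution is the logistic shortcut, which we have not found elsewhere, and the two counterexamples.

Section 2 presents the estimator and the deviation inequality. Section 3 gives the hypotheses and the theorem, Section 4 states the counterexamples, and Section 5 concludes. Appendix A completes the proof of the theorem. Appendix B constructs the counterexamples and plays no part in that proof.

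## 2. The Model and the Estimator

### 2.1. Model

Let $Z_{\mathbf i}=(A_{\mathbf i},B_{\mathbf i})$, $\mathbf i\in\mathbb N^N$, be identically distributed with values in $\mathcal F\times\mathbb R$, where $(\mathcal F,d)$ is a semi-metric space. We observe the field on $I_{\mathbf n}=\prod_{k=1}^N\{1,\dots,n_k\}$ and write $n=n_1\cdots n_N$.

Fix $a\in\mathcal F$ and let $F^a(b)=\mathbb P(B_{\mathbf 1}\le b\mid A_{\mathbf 1}=a)$. Given a kernel $K$, a distribution function $H$, and bandwidths $h_K,h_H>0$ depending on $\mathbf n$, put
$$K_{\mathbf i}=K\big(d(a,A_{\mathbf i})/h_K\big),\qquad H_{\mathbf i}(b)=H\big((b-B_{\mathbf i})/h_H\big).$$
The estimator and its normalized numerator are
$$F_K(b)=\frac{\sum_{\mathbf i\in I_{\mathbf n}}K_{\mathbf i}H_{\mathbf i}(b)}{\sum_{\mathbf i\in I_{\mathbf n}}K_{\mathbf i}},\qquad G_{\mathbf n}(b)=\frac{\sum_{\mathbf i\in I_{\mathbf n}}K_{\mathbf i}H_{\mathbf i}(b)}{n\,\mathbb EK_{\mathbf 1}},$$
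with $0/0=0$. We allow $b=\pm\infty$. Thus $G_{\mathbf n}(\infty)$ is the normalized denominator, and it has mean $1$.

### 2.2. Spatial Dependence

For two $\sigma$-fields, $\alpha(\mathcal G,\mathcal H)$ is the supremum of $|\mathbb P(G\cap G')-\mathbb P(G)\mathbb P(G')|$ over $G\in\mathcal G$ and $G'\in\mathcal H$. We assume that, for finite sets of sites $E,E'$,
$$\alpha\big(\sigma(Z_{\mathbf i}:\mathbf i\in E),\sigma(Z_{\mathbf i}:\mathbf i\in E')\big)\le\psi(|E|,|E'|)\,\varphi(\operatorname{dist}(E,E')).\tag{1}$$
Here the distance is Euclidean, $\varphi$ decreases to $0$, and one of the following holds:
$$\psi(m,m')\le C\min(m,m'),\tag{2}$$
$$\psi(m,m')\le C(m+m'+1)^\zeta\quad\text{for some }\zeta\ge1.\tag{3}$$
Set $\kappa=0$ under (2) and $\kappa=\zeta$ under (3).

We use Ibragimov's inequality [14]: if $|X|,|Y|\le1$, then
$$|\operatorname{Cov}(X,Y)|\le4\alpha(\sigma(X),\sigma(Y)).\tag{4}$$
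It follows by writing $X=\int_{-1}^1\mathbb 1\{X>s\}\,ds-1$, and likewise for $Y$.

**Proposition 1.** *Let $U_1,\dots,U_M$ be centered random variables with $|U_j|\le1$, and let $\alpha_j=\alpha(\sigma(U_1,\dots,U_{j-1}),\sigma(U_j))$. For every $t>0$,*
$$\mathbb P\Big(\Big|\sum_jU_j\Big|\ge t\Big)\le4\exp\Big(2\sum_j\mathbb EU_j^2\Big)\Big(e^{-t}+12\sum_j\alpha_j\Big).$$

## 3. Asymptotic Properties

### 3.1. Notation and Assumptions

The letters $C,c$ denote positive constants that may change from line to line and do not depend on $\mathbf n$ or $b$. Let $\mathbb B$ be the open ball with center $a$ and radius $h_K$, and fix $S\subset\mathbb R$.

**(H1)** $\phi:=\phi_a(h_K)=\mathbb P(A_{\mathbf 1}\in\mathbb B)>0$.

**(H2)** $\sum_{r\ge1}r^\delta\varphi(r)<\infty$ for some $\delta>5N$.

**(H3)** $\sup_{\mathbf i\ne\mathbf j}\mathbb P(A_{\mathbf i}\in\mathbb B,A_{\mathbf j}\in\mathbb B)\le C\phi^{1+1/q}$ for some $0<q\le q_*:=(\delta+1-N)/N$.

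**(H4)** There are $m_1,m_2>0$ such that, for $b\in S$ and for $(a',b')$ within a fixed distance of $(a,b)$,
$$|F^{a'}(b')-F^a(b)|\le C\big(d(a,a')^{m_1}+|b-b'|^{m_2}\big).$$

**(H5)** $0\le K\le C\,\mathbb 1_{[0,1)}$ and $\mathbb EK_{\mathbf 1}\ge c\phi$.

**(H6)** $H$ is a continuous distribution function with $\int|t|^{m_2}\,dH(t)<\infty$.

**(H7)** $n\phi\ge cn^\gamma$ for some $\gamma>(5+2\kappa)N/\delta$.

**Remark 1.** Some hypotheses of [1] contain misprints. Ours correspond to them as follows.

- The printed range of the exponent in (H3) is $1<q<1/N$, which is empty. The step from (A40) to (A41) in [1] needs $\sum_{\mathbf i}\|\mathbf i\|^{Nq}\varphi(\|\mathbf i\|)<\infty$, and (H2) guarantees this exactly when $q\le q_*$. Note that $q_*>4$.
- Conditions (H4)–(H6) retain what the proof in [1] uses. That proof applies (H4) at $b'=b-h_Ht$ and treats $H'$ as a compactly supported probability density. It obtains $\mathbb EK_{\mathbf 1}\ge c\phi$ from a positive lower bound on $K$.
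- For $\kappa=0$, (H7) is the bandwidth condition of [1], where $\gamma=(5+3\alpha)N/\delta+\eta_0$ with $\alpha,\eta_0>0$. The proof in [1] covers only this case, as its inequality (A17) shows.
- In [1], $\psi$ is called non-increasing. If this is taken literally, $\psi$ is bounded and (2) always holds. We impose no monotonicity on $\psi$.
- Quasi-association is discussed in [1] but is not among the hypotheses of its theorem. We do not use it, nor any restriction on the ratios $n_j/n_k$.

### 3.2. Main Result

Put $\tau=\sqrt{\log n/(n\phi)}$. As usual, $Y_{\mathbf n}=O_{a.co}(r_{\mathbf n})$ means that $\sum_{\mathbf n}\mathbb P(|Y_{\mathbf n}|>\eta r_{\mathbf n})<\infty$ for some $\eta>0$.

**Theorem 1.** *Assume (1), either (2) or (3), and (H1)–(H7). Then*
$$\sup_{b\in S}|F_K(b)-F^a(b)|=O\big(h_K^{m_1}+h_H^{m_2}\big)+O_{a.co}\left(\sqrt{\frac{\log n}{n\,\phi_a(h_K)}}\right).\tag{5}$$

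Since $G_{\mathbf n}(b)=F_K(b)G_{\mathbf n}(\infty)$, we have the decomposition
$$F_K(b)-F^a(b)=F_K(b)\big(1-G_{\mathbf n}(\infty)\big)+\big(G_{\mathbf n}(b)-\mathbb EG_{\mathbf n}(b)\big)+\big(\mathbb EG_{\mathbf n}(b)-F^a(b)\big).$$
As $0\le F_K\le1$, each of the first two terms is bounded in absolute value by
$$\Delta_{\mathbf n}=\sup_{-\infty\le b\le\infty}|G_{\mathbf n}(b)-\mathbb EG_{\mathbf n}(b)|.$$
Theorem 1 therefore follows from Lemmas 2 and 3 below. Lemma 1 serves to prove Lemma 2, and all three are stated under the assumptions of the theorem.

**Lemma 1.** *For every $E\subset I_{\mathbf n}$ and $b\in(-\infty,\infty]$,*
$$\operatorname{Var}\Big(\sum_{\mathbf i\in E}K_{\mathbf i}H_{\mathbf i}(b)\Big)\le C_0|E|\phi,$$
*where $C_0$ does not depend on $E$, $b$ or $\mathbf n$.*

**Lemma 2.** $\Delta_{\mathbf n}=O_{a.co}(\tau)$.

**Lemma 3.** $\sup_{b\in S}|\mathbb EG_{\mathbf n}(b)-F^a(b)|\le C(h_K^{m_1}+h_H^{m_2})$.

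## 4. Two Counterexamples

Neither the bound $q\le q_*$ in (H3) nor the term $\kappa$ in (H7) can be dropped.

**Proposition 2.** *Let $\delta>5N$ and $5N/\delta<\gamma<1$. In each case below, there are a strictly stationary field satisfying (1), and bandwidths tending to zero with $n\phi\ge cn^\gamma$, for which (5) fails.*

*(i) $N\ge1$ and $q>q_*$ are arbitrary. Condition (2) and (H1)–(H6) hold, except that (H3) has this exponent $q$.*

*(ii) $N=1$ and $\zeta$ is any integer larger than $3(\delta+1)$. Condition (3) and (H1)–(H6) hold.*

Thus the theorem of [1], if read as covering (3) for every $\zeta$ with the same bandwidth condition, is false. The second example exploits the fact that signs which look nearly independent on small sets can have a heavy-tailed sum. This phenomenon is known in the theory of pseudorandomness [15].

## 5. Conclusions and Perspectives

The rate (5) follows from Taylor's formula for the logistic function, a variance bound and monotonicity in $b$. Under (2), this proves the theorem of [1] with its own bandwidth condition and the largest possible range of $q$. Under (3), the same proof works with a stronger bandwidth condition, and some strengthening is necessary for large $\zeta$.

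We do not claim that the term $2\kappa$ in (H7) is optimal. In particular, we have not decided whether it can be removed for small $\zeta$.

## Appendix A. Proofs for Theorem 1

Multiplying $K$ by a constant changes neither $F_K$ nor $G_{\mathbf n}$, so we assume $K\le1$.

**Proof of Proposition 1.** Let $f(x)=1/(1+e^{-x})$. Since $f'=f(1-f)$ and $f''=f'(1-2f)$, we have $0<f'\le f\le1$ and $|f''|\le f$. The bound $f'\le f$ gives $f(x+u)\le e\,f(x)$ for $|u|\le1$. Taylor's formula then yields
$$f(x+u)\le f(x)+uf'(x)+2u^2f(x),\qquad|u|\le1.$$
Put $T_j=U_1+\dots+U_j-t$ and $y_j=\mathbb Ef(T_j)$. Take $x=T_{j-1}$ and $u=U_j$, and apply (4) to the last two terms. As $\mathbb EU_j=0$, we obtain
$$y_j\le y_{j-1}+4\alpha_j+2\big(y_{j-1}\mathbb EU_j^2+4\alpha_j\big)\le\exp(2\mathbb EU_j^2)\,y_{j-1}+12\alpha_j.$$
Iterating from $y_0=f(-t)\le e^{-t}$ gives
$$y_M\le\exp\Big(2\sum_j\mathbb EU_j^2\Big)\Big(e^{-t}+12\sum_j\alpha_j\Big).$$
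Finally, $\mathbb P(T_M\ge0)\le2y_M$ because $f\ge1/2$ on $[0,\infty)$. The same bound holds for the variables $-U_j$. $\square$

**Proof of Lemma 1.** Since $\phi\le1$, we may take $q=q_*$ in (H3). The variables $W_{\mathbf i}=K_{\mathbf i}H_{\mathbf i}(b)$ satisfy $0\le W_{\mathbf i}\le\mathbb 1\{A_{\mathbf i}\in\mathbb B\}$, so $\operatorname{Var}W_{\mathbf i}\le\phi$. For $\|\mathbf i-\mathbf j\|_\infty=r\ge1$, (H3) and (4) give
$$|\operatorname{Cov}(W_{\mathbf i},W_{\mathbf j})|\le C\min\big(\phi^{1+1/q},\varphi(r)\big).$$
For a given $\mathbf i$, there are at most $Cr^{N-1}$ such sites $\mathbf j$. Split the sum over $r$ at $R=\phi^{-1/(Nq)}$ and use $N-1+Nq=\delta$:
$$\sum_{\mathbf j\ne\mathbf i}|\operatorname{Cov}(W_{\mathbf i},W_{\mathbf j})|\le CR^N\phi^{1+1/q}+CR^{-Nq}\sum_{r>R}r^\delta\varphi(r)\le C\phi.$$
Summing over $\mathbf i\in E$ proves the lemma. $\square$

**Proof of Lemma 2.** By (H7), there is $\varepsilon\in(0,1/4]$ such that
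$$\tau^{\delta/N}\le Cn^{-5/2-\kappa-2\varepsilon}.\tag{A1}$$
Set $\lambda=\tau\sqrt{\varepsilon/(2C_0)}$ and $p=\lfloor\lambda^{-1/N}\rfloor$. We consider $n$ large enough that $p\ge1$ and $\log n\ge1$, which excludes only finitely many $\mathbf n$.

*A fixed value of $b$.* Partition $I_{\mathbf n}$ into its intersections with the cubes $\prod_k(l_kp,(l_k+1)p]$, and color each block by $(l_1,\dots,l_N)$ modulo $2$. Let $E_1,\dots,E_M$ be the nonempty blocks of one color. Their mutual distances are at least $p+1>\lambda^{-1/N}$. Put
$$U_j=\lambda\sum_{\mathbf i\in E_j}(W_{\mathbf i}-\mathbb EW_{\mathbf i}).$$
Then $|U_j|\le\lambda p^N\le1$, and Lemma 1 gives
$$2\sum_j\mathbb EU_j^2\le2C_0\lambda^2n\phi=\varepsilon\log n.$$
The weights $\psi(|E_1\cup\dots\cup E_{j-1}|,|E_j|)$ sum to at most $Cn$ under (2), and to at most $Cn^{1+\zeta}$ under (3). Hence (1), (H2) and (A1) give
$$\sum_j\alpha_j\le Cn^{1+\kappa}\varphi(p+1)\le Cn^{1+\kappa}\lambda^{\delta/N}\le Cn^{-3/2-2\varepsilon}.$$
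Proposition 1 with $t=2\log n$ now shows that
$$\mathbb P\Big(\Big|\sum_jU_j\Big|\ge2\log n\Big)\le4n^\varepsilon\big(n^{-2}+Cn^{-3/2-2\varepsilon}\big)\le Cn^{-3/2-\varepsilon}.$$
Add the $2^N$ colors and divide by $\lambda n\,\mathbb EK_{\mathbf 1}\ge c\tau n\phi=c(\log n)/\tau$. For a constant $\eta$ independent of $b$ and $\mathbf n$, we obtain
$$\mathbb P\big(|G_{\mathbf n}(b)-\mathbb EG_{\mathbf n}(b)|>\eta\tau\big)\le Cn^{-3/2-\varepsilon}.\tag{A2}$$

*All values of $b$.* The function $\mathbb EG_{\mathbf n}$ is a continuous distribution function. With $m=\lceil\sqrt n\rceil$, choose $-\infty=b_0<\dots<b_m=\infty$ such that $\mathbb EG_{\mathbf n}(b_l)=l/m$. Since $G_{\mathbf n}$ is nondecreasing and vanishes at $b_0$,
$$\Delta_{\mathbf n}\le\max_{1\le l\le m}|G_{\mathbf n}(b_l)-\mathbb EG_{\mathbf n}(b_l)|+1/m.$$
As $1/m\le\tau$, (A2) gives $\mathbb P(\Delta_{\mathbf n}>(\eta+1)\tau)\le Cn^{-1-\varepsilon}$. This is summable, because
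$$\sum_{\mathbf n}(n_1\cdots n_N)^{-1-\varepsilon}=\Big(\sum_{k\ge1}k^{-1-\varepsilon}\Big)^N<\infty.\qquad\square$$

**Proof of Lemma 3.** The left side of (H4) is at most $1$. After enlarging $C$, that inequality therefore holds for all $a'\in\mathcal F$ and $b'\in\mathbb R$. By Fubini's theorem,
$$\mathbb E[H_{\mathbf 1}(b)\mid A_{\mathbf 1}]=\int F^{A_{\mathbf 1}}(b-h_Ht)\,dH(t).$$
On $\{A_{\mathbf 1}\in\mathbb B\}$, this differs from $F^a(b)$ by at most $C(h_K^{m_1}+h_H^{m_2})$, by (H4) and (H6). Multiply by $K_{\mathbf 1}/\mathbb EK_{\mathbf 1}$ and take expectations. $\square$

This completes the proof of Theorem 1.

## Appendix B. Proof of Proposition 2

**The common construction.** Given $\beta>0$, let $L$ range over the powers of $2$ beyond a large threshold, chosen so that $\sum_LL^{-\beta}\le1/100$. Independently, declare each cube of $L^N$ sites in $\mathbb Z^N$ *active* with probability $L^{-N-\beta}$. A given site lies in an active cube of side $L$ with probability at most $L^{-\beta}$.

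A site is *owned* by the smallest active cube containing it, if there is one, with ties broken lexicographically. An active cube is *good* if it owns at least half of its sites. By Markov's inequality, a cube is good with probability at least $49/50$, given that it is active.

Each cube carries a random vector of signs, whose law depends only on $L$ and is invariant under global sign change. Each site carries a fair sign and a uniform variable $V_{\mathbf i}\in(0,1)$. All these objects are independent. Let $B_{\mathbf i}$ be the sign given to $\mathbf i$ by its owner, or its own sign if it has no owner. The covariate $A_{\mathbf i}$ will be a positive number, viewed as a constant function, determined by $V_{\mathbf i}$ and the side of the owner.

The field is stationary, and $B_{\mathbf i}$ is a fair sign independent of $A_{\mathbf i}$. Take $a=0$ and $S=\{0\}$. Then $F^a(0)=1/2$, and (H4) holds for all $m_1,m_2$. Take $K=\mathbb 1_{[0,1)}$, a smooth $H$ with $H'$ supported in $[-1,1]$, and any negative power of $n$ for $h_H$. Our $h_K$ will also decay polynomially, so we can choose $m_1,m_2$ that make the first term of (5) $O(1/n)$. When $D>0$,
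$$|F_K(0)-F^a(0)|=\frac{|\Sigma|}{2D},\qquad\text{where }\ \Sigma=\sum_{\mathbf i\in I_{\mathbf n}}K_{\mathbf i}B_{\mathbf i},\quad D=\sum_{\mathbf i\in I_{\mathbf n}}K_{\mathbf i}.\tag{B1}$$

**Proof of (i).** Choose $\delta+1<\beta<N(q+1)$, and let all the signs of a cube be equal. Put $A_{\mathbf i}=L^{-\beta q/(q+1)}$ if the owner has side $L$, and $A_{\mathbf i}=V_{\mathbf i}$ if there is no owner.

*Hypotheses.* For $h\le1$, a site is owned and has $A_{\mathbf i}<h$ with probability at most $2h^{1+1/q}$. Hence $h/2\le\phi_a(h)\le3h$. The joint probability in (H3) is at most $h^2+4h^{1+1/q}$, so (H3) holds with exponent $q$.

Let $E,E'$ be at distance $r\ge1$. Rebuilding the field on $E$ without the cubes that meet $E'$ makes it independent of the field on $E'$. This changes it with probability at most $|E|\sum_{L\ge r/\sqrt N}L^{-\beta}\le C|E|r^{-\beta}$. By symmetry, (1), (2) and (H2) hold with $\varphi(r)=(1+r)^{-\beta}$.

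*Failure of (5).* Fix $0<\nu<(1-\gamma)/(N+\beta)$. Take $L\asymp n^\nu$ and $h_K=2L^{-\beta q/(q+1)}$, so that $n\phi\ge cn^\gamma$. Let $n_1=\dots=n_N$ be large.

The number of active cubes of side $L$ inside $I_{\mathbf n}$ is binomial, with mean $\mu\asymp nL^{-N-\beta}\to\infty$. The expected number of these that are not good is at most $\mu/50$. By the inequalities of Chebyshev and Markov, with probability at least $1/2$ there are at least $\mu/4$ good ones and $D\le10n\phi$.

Condition on the active cubes and the $V_{\mathbf i}$, within this event. Then $\Sigma$ is a weighted sum of independent fair signs, with variance $v\ge\mu L^{2N}/16$ and fourth moment at most $3v^2$. The Paley–Zygmund inequality gives $|\Sigma|\ge\sqrt v/2$ with conditional probability at least $3/16$. Thus, with probability at least $3/32$, the error (B1) is at least
$$\frac{c\sqrt{nL^{N-\beta}}}{n\phi}\asymp\frac{L^{(N-\beta/(q+1))/2}}{\sqrt{n\phi}}.$$
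This exceeds $\tau$ by a positive power of $n$, so (5) fails. $\square$

**Proof of (ii).** Take $\beta=1/4$, $A_i=\exp(-1/V_i)$ and $h_K=1/n$. The covariates are independent and $\phi=1/\log n$, so (H1), (H3) and the bandwidth condition hold.

*The law of the signs.* Put $\theta=L^{-1/2}\log^2L$ and $w=\theta^2L$. Let $e_j$ be the elementary symmetric polynomials on $\{-1,1\}^L$, and define
$$\Pi_\theta(x)=\prod_i(1+\theta x_i),\qquad\bar\Pi=\frac{\Pi_\theta+\Pi_{-\theta}}2=\sum_{j\text{ even}}\theta^je_j,\qquad Q=\sum_{j\text{ even},\ j<\zeta}\theta^je_j.$$
We claim that $|Q|\le\sqrt L+\bar\Pi/2$ for large $L$.

Write $s=\sum_ix_i$ and $y=\theta|s|$. The power sums of $x$ equal $s$ or $L$, so Newton's identities give $|e_j|\le(|s|+\sqrt L)^j$ by induction. Hence $|Q|\le\zeta(y+w)^\zeta$. Also $\bar\Pi\ge\frac12\exp(y-w)$, because $\log(1+u)\ge u-u^2$ for $|u|\le1/2$. If $y\le2w$, then $|Q|\le\zeta(3w)^\zeta\le\sqrt L$. If $y>2w$, then $|Q|\le\zeta(2y)^\zeta\le\frac14\exp(y/2)\le\bar\Pi/2$. This proves the claim, and therefore
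$$g_L:=1+L^{-1/2}(\bar\Pi-Q)\ge\tfrac14L^{-1/2}\,\Pi_\theta.\tag{B2}$$
The function $g_L$ is even and has mean $1$ under the uniform law. We use it as the density of the signs of an interval of length $L$.

*Mixing.* The marginal density of any $m$ coordinates is given by the same formula, with $e_j$ restricted to those coordinates, where $|e_j|\le m^j/j!$. Its total variation distance from the uniform law is thus at most $(m\theta)^\zeta\le m^\zeta L^{-\zeta/3}$. (This bound is trivial when $m\theta>1$.)

Let $E,E'$ be at distance $r\ge1$, and put $m=|E|+|E'|$. Replace the signs of all intervals longer than $r$ by independent fair signs. Each site has at most one owner, so conditioning on the active intervals shows that the law on $E\cup E'$ changes by at most $m^\zeta r^{-\zeta/3}$ in total variation.

Since shorter intervals have priority, the new field has the same law as the one built only from intervals of length at most $r$. Its restrictions to $E$ and $E'$ are therefore independent. The original mixing coefficient is then at most $3m^\zeta r^{-\zeta/3}$, so (1), (3) and (H2) hold with $\varphi(r)=(1+r)^{-\zeta/3}$.

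*Failure of (5).* Let $2L\le n<3L$ with $L$ large. Then $I_{\mathbf n}$ contains between $L$ and $2L$ intervals of length $L$. Each one is good, and is the only active one among them, with probability at least
$$L^{-5/4}\big(1-\tfrac1{50}-2L^{-1/4}\big)\ge\tfrac12L^{-5/4}.$$
These events are disjoint, so $I_{\mathbf n}$ contains a good interval of length $L$ with probability at least $L^{-1/4}/2$.

Given the active intervals, Chebyshev's inequality shows that, with probability at least $1/2$, this interval owns $M\ge L\phi/4$ sites with $K_i=1$ and also $D\le6L\phi$. Condition on the covariates too.

Under $\Pi_\theta$, the signs of these $M$ sites are independent with mean $\theta$, and $\theta^2M\to\infty$. Their sum is then at least $\theta M/2$ with probability at least $1/2$. By (B2), the same event has probability at least $L^{-1/2}/8$ under $g_L$. The rest of $\Sigma$ is independent of these signs and symmetric, so it is nonnegative with probability at least $1/2$. By (B1),
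$$\mathbb P\big(|F_K(0)-F^a(0)|\ge\theta/96\big)\ge L^{-3/4}/64.$$
Now $\tau=n^{-1/2}\log n=o(\theta)$, while these probabilities sum to at least $L^{1/4}/64$ over $2L\le n<3L$. Hence (5) fails. $\square$
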